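# Minimax rates and posterior contraction for incompletely observed diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the drift of a multivariate diffusion can be learned when at least one coordinate is never observed. The diffusion coefficient is the identity. The drift is periodic, has sufficiently large Sobolev smoothness $s$ and satisfies a generic nondegeneracy condition. Reversibility is not assumed. We prove that the minimax risk over a time horizon $T$ is of exact order $(\log\log T/\log T)^s$. The order is the same whether a single coordinate is observed with error at Poisson times, or all coordinates but one are observed continuously and without error. Under mild conditions on the prior, the posterior contracts at this rate. For gradient drifts we also obtain a logarithmic rate at any fixed sampling step.

*Keywords:* central polynomial; minimax rate; partially observed diffusion; posterior contraction; stability estimate; Zakai equation.

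*MSC:* Primary 62M05, 62G20; secondary 60J60, 62F15.

## 1. Introduction

We study nonparametric estimation of the drift of a diffusion with hidden coordinates. Let $d\ge2$ and let $X$ solve
$$dX_t=b(X_t)\,dt+dW_t. \tag{1.1}$$
Here $W$ is a $d$-dimensional Brownian motion, $b$ is $2\pi$-periodic in each coordinate, and $X_0$ is uniform on $[0,2\pi)^d$. At times $0<t_1<t_2<\dots\le T$ one records
$$V_i=LX_{t_i}+\eta_i,\qquad L=[\,I_m\ \ 0\,],\qquad 1\le m\le d-1, \tag{1.2}$$
where the $\eta_i$ are measurement errors. The aim is to recover all $d$ components of $b$ as functions of all $d$ coordinates.

Such data arise when one of several coupled oscillators is monitored, or when a molecule moving in a multidimensional energy landscape is followed through one reaction coordinate. A posterior distribution for the dynamics can be computed in these situations. The question is how much it can learn about the part of the system that is not seen.

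With a complete continuous record, a drift of smoothness $s$ can be estimated at rate $T^{-s/(2s+d)}$, up to logarithmic factors. We show that hiding one coordinate changes the optimal rate to
$$r_T=\Big(\frac{\log\log T}{\log T}\Big)^{s}. \tag{1.3}$$
Hiding further coordinates, adding noise and sampling at Poisson times do not change it again.

### 1.1. Related work

Van der Meulen and Schauer (2016) gave a general algorithm for sampling the posterior under observations of the form (1.2), for a finite-dimensional parameter. Their guided proposals were developed further by Bierkens et al. (2020). These papers treat computation and do not study the behaviour of the posterior as data accumulate.

Nonparametric rates are known when the whole state is observed. See Nickl and Ray (2020) and Giordano and Ray (2022) for continuous records, and Gobet et al. (2004) and Nickl (2024) for low-frequency data.

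For hidden states, Douc et al. (2020) prove posterior consistency up to equality of the laws of the observations. Browning et al. (2025) study identifiability of parameters in linear and near-linear equations. Hasan et al. (2020) and Wang et al. (2026) identify latent diffusions that are seen through an injective map, and Garcia et al. (2026) reconstruct dynamics in delay coordinates. We know of no earlier minimax rate, or posterior contraction rate, for the full drift of a diffusion with hidden coordinates.

Logarithmic rates are familiar from deconvolution (Fan, 1991), and the ratio $\log\log n/\log n$ appears in the moment method for Gaussian mixtures (Wu and Yang, 2020). In our problem the ill-posedness persists without any measurement error.

Several of our tools are borrowed. Forming commutators of the generator with the observation function goes back to Brockett and Clark (1980). The weight count in Lemma 2.1 is Razmyslov's idea for recovering functions from vector fields (Razmyslov, 1994; see also Pogudin, 2011). The exponential Fourier weights of Section 3.1 follow Foias and Temam (1989). Section 5 combines the testing method of Ghosal et al. (2000) with a stability estimate, as in Abraham and Nickl (2019).

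### 1.2. Approach

For the lower bound we add to the drift a ripple of frequency $\omega$ in a hidden coordinate. Reversing its sign changes the law of the observed path by at most $Te^{-\omega\log\omega/C}$ in total variation. The proof uses a unitary operator that almost intertwines the two filtering equations.

The upper bound has three steps.

1. We construct polynomials in the generator and in $e^{\pm \mathrm iy}$, where $y$ is the first coordinate, that act as multiplication by functions $u_1,\dots,u_n$ of the full state. Generically these functions embed the state space.
2. The values $u_a(X_t)$ are not observed. Nevertheless, the Fourier coefficients of their law up to frequency $p$ can be estimated from clusters of $O(p)$ nearby observations. The errors are amplified by a factor $e^{Cp\log p}$.
3. These coefficients determine $b$ to within $Cp^{-s}$.

The functions $u_a$ involve many derivatives of $b$, so a direct argument in the third step would lose part of the exponent $s$. We avoid this by showing that the low-frequency part of the error is quadratically small.

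### 1.3. Outline of this paper

Section 2 constructs the functions $u_a$ and defines nondegeneracy. Section 3 states and proves the minimax theorem. Section 4 treats a fixed sampling step, and Section 5 the posterior. The longer proofs of lemmas are in Section 6.

### 1.4. Notation: norms and constants

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and use normalised Lebesgue measure. The norm of the Sobolev space $H^j$ is $\|\cdot\|_j$, so that $\|\cdot\|_0$ is the $L^2$-norm. Fourier coefficients are written $\hat f(\xi)$.

The letter $c$ denotes constants that depend only on $d$. The letter $C$ denotes constants that may also depend on $s$, the class of drifts, the error law and other quantities that have been fixed. Neither depends on $T$ or on the frequencies $p,q,\omega$. Both may change from line to line.

## 2. Multipliers and nondegenerate drifts

Write $x=(y,z)\in\mathbb T\times\mathbb T^k$ with $k=d-1$, and let $\mathcal L=\frac12\Delta+b\cdot\nabla$. The model $\mathcal M$ is either the set of all periodic drifts (the *general model*) or the set of gradients of periodic functions (the *gradient model*).

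Let $\mathcal G$ be the compact group of maps $g(y,z)=(y,Oz+a)$, where $O$ is a signed permutation matrix and $a\in\mathbb T^k$. Put $b^g=(Dg)^{-1}\,b\circ g$. The first coordinate of $X$ has the same law under $b$ and $b^g$. We therefore measure errors by the pseudometric
$$\rho(b,\tilde b)=\min_{g\in\mathcal G}\|b-\tilde b^g\|_0 .$$

An *expression* is a noncommutative polynomial in the symbols $\mathcal L$, $e^{\mathrm iy}$ and $e^{-\mathrm iy}$. Its coefficients do not depend on $b$. It is a *multiplier* if, for every smooth $b\in\mathcal M$, it acts as multiplication by a real function. That function is a polynomial in $\cos y$, $\sin y$ and the derivatives of $b$.

The operator
$$D=\frac1{2\mathrm i}\big(e^{-\mathrm iy}\mathcal Le^{\mathrm iy}-e^{\mathrm iy}\mathcal Le^{-\mathrm iy}\big)=\partial_y+b_1$$
is an expression. So are $A_0=\mathcal L$ and $A_j=[D,A_{j-1}]$. We have
$$\mathcal L=\tfrac12\sum_l(\partial_l+b_l)^2-\mathcal V,\qquad \mathcal V=\tfrac12(|b|^2+\operatorname{div}b),\qquad [D,\partial_l+b_l]=\partial_yb_l-\partial_lb_1 .$$
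Hence, for $j\ge1$,
$$A_j=\sum_{l=2}^d\partial_y^{j-1}(\partial_yb_l-\partial_lb_1)\,\partial_l-\tfrac12\partial_y^{j+1}b_1+f_j. \tag{2.1}$$
Here $f_j$ is a polynomial in derivatives of $b$, each involving at most $j$ differentiations in $y$.

In the gradient model $A_j=-\partial_y^j\mathcal V$ is a multiplier. In the general model $A_j$ is a first-order operator in $z$, with $y$ as a parameter. To obtain multipliers we use the following theorem of Formanek (1987); see also Procesi (2020).

> *There is a multilinear noncommutative polynomial $\mathrm{Reg}$ (Regev's polynomial), with integer coefficients, in two groups of $d^2$ variables, which is alternating in each group and does not vanish identically on $d\times d$ matrices.*

**Lemma 2.1.** *Evaluated on real first-order differential operators in $k=d-1$ variables, $\mathrm{Reg}$ is multiplication by a function. The value and gradient of this function at a point depend only on the derivatives of order at most three of the coefficients at that point. The operators can be chosen so that the value is nonzero. They can also be chosen so that the gradient equals any given vector.*

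The proof is given in Section 6.1. Put $J=d\binom{d+2}{3}$ and $N=2J+2d$.

**Definition 2.2.** Let $\mathbf u=(u_1,\dots,u_n)$ list $\cos y$, $\sin y$ and the following multipliers:

- in the gradient model, $A_1,\dots,A_{2d}$;
- in the general model, $\mathrm{Reg}(A_{j_1},\dots,A_{j_{2d^2}})$ for all choices of indices in $\{1,\dots,N\}$.

A drift $b$ is *nondegenerate* if $\mathbf u:\mathbb T^d\to\mathbb R^n$ is an embedding.

Replacing $b$ by $b^g$ replaces $\mathbf u$ by $\mathbf u\circ g$. In particular, a nondegenerate drift is fixed by no element of $\mathcal G$ other than the identity.

**Lemma 2.3.** *For $s\ge s_0(d)$, the nondegenerate drifts are open and dense in $\mathcal M\cap H^s$.*

The proof is given in Section 6.2. Some condition of this kind is needed. If $m=1$ and $b_1$ depends only on $y$, the data say nothing about $b_2,\dots,b_d$.

**Example 2.4.** Two coupled phase oscillators have the gradient drift $b=\kappa(\sin(z-y),\sin(y-z))$, with $\kappa\ne0$. Then $\mathcal V=\kappa^2\sin^2(y-z)-\kappa\cos(y-z)$. The span of $A_1,\dots,A_4$ contains $\cos(y-z)$ and $\sin(y-z)$. So $b$ is nondegenerate in the gradient model.

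## 3. The minimax rate

We make the following assumption on the data.

**Assumption 3.1.** The sampling times, the errors and $X$ are independent. The errors are i.i.d. with a known law, and their first component satisfies $\mathbb E e^{\mathrm i\eta^{(1)}}\ne0$. The design is one of the following.

| Design | Data |
|---|---|
| (C) | the path $(LX_t,\ t\le T)$, without error |
| (P) | the $t_i$ and $V_i$, where the $t_i$ form a Poisson process of unit intensity |
| (H) | the $V_i$, where $t_i=i\delta_T$ and $\delta_T\le(\log T)^{-K}$ |

The constant $K=K(d,s)$ is defined in (3.6).

We make the following assumption on the drifts.

**Assumption 3.2.** We have $s\ge s_0(d)$. The set $\mathcal K$ consists of nondegenerate drifts, is closed in $L^2$, and is contained in $\mathcal B=\{b\in\mathcal M:\|b\|_s\le R\}$.

For example, $\mathcal K$ may be a small closed $H^s$-ball around any nondegenerate drift.

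**Theorem 3.3.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $r_T$ be as in (1.3). For all large $T$,*
$$\inf_{\hat b}\sup_{b\in\mathcal K}\mathbb E_b\,\rho(\hat b,b)\le Cr_T .$$
*If $\mathcal K$ contains a ball of $\mathcal M\cap H^s$, then also*
$$\inf_{\hat b}\sup_{b\in\mathcal K}\mathbb E_b\,\rho(\hat b,b)\ge r_T/C .$$
*The lower bound holds for any sampling times and errors that are independent of $X$.*

The proof occupies the next two subsections.

**Remark 3.4.** Accuracy $\varepsilon$ thus requires, and is achieved by, a horizon with $\log T\asymp\varepsilon^{-1/s}\log(1/\varepsilon)$. The lower bound applies in every ball, however small. The threshold $s_0(d)$ given by our proof is large, and we have not tried to reduce it.

### 3.1. Proof of the lower bound

Let $b_0$ be a trigonometric polynomial of degree at most $n_0\ge1$ in each coordinate. For an odd integer $\omega>4n_0$ and $0<\lambda\le1/\omega$, put
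$$b^\pm(x)=b_0(x)\pm\lambda\cos(\omega x_d)\,e_d .$$
The added term is a gradient. In this subsection only, $Y$ denotes the first $d-1$ coordinates of $X$, and $z$ is the last coordinate.

**Proposition 3.5.** *For $T\ge1$ and large $\omega$, the laws of $(Y_t,\ t\le T)$ under $b^+$ and $b^-$ are within $Te^{-\omega\log\omega/C}$ in total variation. The constant $C$ depends only on $b_0$.*

*Proof.* We may assume that $T$ is an integer. Write $b_0=(h,g_0)$, where $g_0$ is the last component, and put $g^\pm=g_0\pm\lambda\cos\omega z$. We work under the measure for which $Y$ is a Brownian motion, with filtration $(\mathcal F_t)$.

The unnormalised conditional density of the last coordinate solves the Zakai equation (see Rozovskii, 1990)
$$d\varphi^\pm_t=\Big[\tfrac12\partial_z^2\varphi^\pm_t-\partial_z\big(g^\pm(Y_t,\cdot)\varphi_t^\pm\big)\Big]dt+\varphi_t^\pm\,h(Y_t,\cdot)\cdot dY_t,\qquad\varphi_0^\pm=1. \tag{3.1}$$
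The observed path has density $\int\varphi_T^\pm\,dz$. The solution operators $\mathsf T^\pm_{t,t'}$ of (3.1) preserve positivity and preserve mass in expectation. So for signed, $\mathcal F_t$-measurable $f$,
$$\mathbb E\big[\|\mathsf T^\pm_{t,t'}f\|_{L^1}\mid\mathcal F_t\big]\le\|f\|_{L^1}. \tag{3.2}$$

*Step 1: an approximate intertwining.* Write each $\xi\in\mathbb Z$ as $l\omega+j$ with $|j|<\omega/2$, and put $|\xi|_\omega=|j|$. Define a unitary operator on $L^2(\mathbb T)$ by
$$Se^{\mathrm i\xi z}=(-1)^le^{\mathrm i\xi z}.$$
It commutes with $\partial_z$, anticommutes with multiplication by $\cos\omega z$, fixes the function $1$ and preserves integrals.

Let $\mathsf M$ be the projection onto the frequencies with $|\xi|_\omega\ge\omega/4$. Multiplication by a trigonometric polynomial $f$ of degree at most $n_0$ does not change $l$ when $|\xi|_\omega<\omega/4$. Hence
$$[S,f]=[S,f]\,\mathsf M. \tag{3.3}$$

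*Step 2: the filter has little mass in the range of $\mathsf M$.* Put $\theta=(\log\omega)/(4n_0)$. For $0\le t\le2$, let $\Lambda_t$ be the Fourier multiplier
$$(1+\xi^2)^{(t-1)/2}\exp(t\theta|\xi|_\omega).$$
The function $|\cdot|_\omega$ is 1-Lipschitz and $\omega$-periodic. Therefore $\|\Lambda_tf\Lambda_t^{-1}\|\le Ce^{2\theta n_0}=C\sqrt\omega$ when $f$ is $g_0$ or a component of $h$. Also $\|\Lambda_t\lambda\cos(\omega z)\Lambda_t^{-1}\|\le C\lambda\omega\le C$.

Fix an integer $j\ge1$ and let $\psi_t=\Lambda_t\varphi^+_{j-1+t}$. The symbol of $(\partial_t\Lambda_t)\Lambda_t^{-1}$ is at most $(1+\theta)|\xi|$. By Itô's formula, the drift of $\|\psi_t\|_0^2$ is at most
$$2(1+\theta)\|\partial_z\psi_t\|_0\|\psi_t\|_0-\|\partial_z\psi_t\|_0^2+C\sqrt\omega\,\|\partial_z\psi_t\|_0\|\psi_t\|_0+C\omega\|\psi_t\|_0^2\le C\omega\|\psi_t\|_0^2 .$$
Moreover $\|\Lambda_0f\|_0\le C\|f\|_{L^1}$. For $1\le t\le2$, the symbol of $\Lambda_t$ is at least $e^{\theta\omega/4}$ on the range of $\mathsf M$. Gronwall's lemma now gives, for $t\in[j,j+1]$,
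$$\mathbb E\big[\|\mathsf M\varphi_t^+\|_0^2\mid\mathcal F_{j-1}\big]\le\varepsilon^2\|\varphi^+_{j-1}\|_{L^1}^2,\qquad \varepsilon^2=Ce^{C\omega-\theta\omega/2}. \tag{3.4}$$
For $t\in[0,1]$, apply the same argument to $\Lambda_{1+t}\varphi_t^+$, which equals $1$ at $t=0$. This gives $\mathbb E\|\mathsf M\varphi_t^+\|_0^2\le\varepsilon^2$.

*Step 3: adding the errors.* For $t\in[j,j+1]$ put
$$\Theta^j_t=S\varphi_t^+-\mathsf T^-_{j,t}S\varphi_j^+ .$$
We have $Sg^+=g^-S+[S,g_0]$. So $\Theta^j$ starts from zero and solves the minus equation in (3.1), with the additional terms
$$-\partial_z\big([S,g_0]\varphi_t^+\big)\,dt+[S,h]\varphi_t^+\cdot dY_t .$$
Use (3.3), Itô's formula for $\|\Theta^j_t\|_0^2$ and Gronwall's lemma. For $j\ge1$ they yield
$$\mathbb E\big[\|\Theta^j_{j+1}\|_0^2\mid\mathcal F_{j-1}\big]\le C\int_j^{j+1}\mathbb E\big[\|\mathsf M\varphi_t^+\|_0^2\mid\mathcal F_{j-1}\big]dt\le C\varepsilon^2\|\varphi^+_{j-1}\|_{L^1}^2 .$$
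Since $\mathbb E\|\varphi_{j-1}^+\|_{L^1}=1$, we obtain $\mathbb E\|\Theta^j_{j+1}\|_{L^1}\le C\varepsilon$. The same bound holds for $j=0$.

Finally, $S\varphi_T^+-\varphi_T^-=\sum_{j<T}\mathsf T^-_{j+1,T}\Theta^j_{j+1}$. As $S$ preserves integrals, (3.2) gives
$$\mathbb E\Big|\int\varphi_T^+-\int\varphi_T^-\Big|\le CT\varepsilon .$$
For large $\omega$ we have $C\varepsilon\le e^{-\omega\log\omega/C'}$ for a suitable constant $C'$. ∎

*Proof of the lower bound in Theorem 3.3.* Choose a trigonometric polynomial $b_0$ in the interior of the ball contained in $\mathcal K$. Take $\lambda=\lambda_0\omega^{-s}$, with $\lambda_0$ so small that $b^\pm\in\mathcal K$.

We first check that $\rho(b^+,b^-)\ge\lambda/C$. The stabiliser of $b_0$ in $\mathcal G$ is trivial. In particular, no derivative of $b_0$ in a hidden direction vanishes identically. By compactness, $\|b_0^g-b_0\|_0\ge1/(C\omega)$ unless $g$ is a translation of length at most $1/\omega$. For such a translation, the frequency-$\omega$ part of $b^+-(b^-)^g$ has norm at least $\lambda/C$. The low-frequency and frequency-$\omega$ parts are orthogonal for every $g$, so the claim follows.

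Take $\omega$ odd and asymptotic to $A\log T/\log\log T$. If $A$ is large, the bound in Proposition 3.5 tends to zero. The data are a randomised function of $(Y_t,\ t\le T)$. Le Cam's two-point inequality therefore bounds the risk from below by $\lambda/C\ge r_T/C$. ∎

### 3.2. Proof of the upper bound

Let $P_t$ be the semigroup of $X$ on $\mathbb T^d$ and $\mu$ its invariant density. We use the following standard elliptic and parabolic estimates, which are uniform over $b\in\mathcal B$.

- The densities $\mu$ and $1/\mu$ are bounded in $C^{s-c}$, and $\|\mu-\tilde\mu\|_\infty\le C\|b-\tilde b\|_{C^1}$.
- $\|P_tf-\int f\mu\|_\infty\le Ce^{-t/C}\|f\|_\infty$ for all $t\ge0$.
- For $t\le2$ and $j\le c$,
$$\|P_tf\|_j\le C\|f\|_j,\qquad\|P_tf\|_j\le Ct^{-j/2}\|f\|_0,\qquad\|(P_t-e^{t\Delta/2})f\|_0\le C\sqrt t\,\|f\|_0. \tag{3.5}$$

Rescale $\mathbf u$ by a constant so that $|u_a|\le1$ for all $b\in\mathcal B$, and regard $\mathbf u$ as a map into $\mathbb T^n$. Consider the finite list of functions
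$$\mathcal W:\qquad 1,\quad u_a,\quad\mathcal Lu_a,\quad\Gamma_{aa'}=\nabla u_a\cdot\nabla u_{a'},\quad\Gamma_{aa'}^2 .$$
Since $\Gamma_{aa'}=[[\mathcal L,u_a],u_{a'}]$, each $w\in\mathcal W$ equals $B1$ for an expression $B$. Each is bounded in $C^{s-c}$.

Let $\nu_w$ be the image of the signed measure $w\mu\,dx$ under $\mathbf u$. Objects belonging to a second drift $\tilde b$ carry a tilde. Define
$$\kappa_p(b,\tilde b)=\max_{w\in\mathcal W}\ \max_{\zeta\in\mathbb Z^n,\,|\zeta|\le p}\Big|\int e^{\mathrm i\zeta\cdot\mathbf u}w\mu-\int e^{\mathrm i\zeta\cdot\tilde{\mathbf u}}\tilde w\tilde\mu\Big| .$$
This quantity is unchanged if $\tilde b$ is replaced by $\tilde b^g$.

**Lemma 3.6 (stability).** *For all large $p$, all $b\in\mathcal K$ and all $\tilde b\in\mathcal B$,*
$$\kappa_p(b,\tilde b)\le p^{-2s}\quad\Longrightarrow\quad\rho(b,\tilde b)\le Cp^{-s}.$$

The proof is given in Section 6.3. The drift $\tilde b$ need not be nondegenerate.

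We next relate $\kappa_p$ to the data. Let $r=r(d)$ be two more than twice the largest degree of the expressions for the $u_a$ and for the members of $\mathcal W$. Choose times
$$\sigma\in[p^{-2s-4},2p^{-2s-4}],\qquad\tau\in[p^{-K},2p^{-K}],\qquad K=(2s+4)(1+r/2). \tag{3.6}$$
Under (H) we choose them to be multiples of $\delta_T$, which is possible when $p\le\log T$. Put
$$Q_t=P_t\ \text{ under (C) and (H)},\qquad Q_t=\frac1t\int_{t/2}^{3t/2}P_{t'}\,dt'\ \text{ under (P)}.$$
A *word* $\mathbf w$ is a product of the letters $Q_\sigma$, $Q_\tau$, $Q_\tau e^{\mathrm iy}$ and $Q_\tau e^{-\mathrm iy}$. Its *moment* is $M_b(\mathbf w)=\int(\mathbf w1)\mu$.

**Lemma 3.7.** *There is an integer $\ell\le Cp$ such that, for large $p$ and all $b,\tilde b\in\mathcal B$,*
$$\kappa_p(b,\tilde b)\le Cp^{-2s-1}+e^{Cp\log p}\max_{\mathbf w}|M_b(\mathbf w)-M_{\tilde b}(\mathbf w)| ,$$
*where the maximum is over the words of length at most $\ell$.*

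*Proof.* In an expression $B$, replace $\mathcal L$ by $(Q_\tau-I)/\tau$ and $e^{\pm\mathrm iy}$ by $Q_\tau e^{\pm\mathrm iy}$. Call the result $B^\tau$. By (3.5) and Taylor's formula in time, each replacement is uniformly bounded from $H^{j+2}$ to $H^j$. It differs from the original by $O(\tau)$ as a map from $H^{j+4}$ to $H^j$. Telescoping gives
$$\|(B^\tau-B)f\|_0\le C\tau\|f\|_r .$$

Let $B_a$ be the expression for $u_a$, and put $U_a=Q_\sigma B_a^\tau Q_\sigma$. In operator norm on $L^2$,
$$\|U_a-Q_\sigma u_aQ_\sigma\|\le C\tau\sigma^{-r/2}\le C\sigma .$$
This has two consequences. First,
$$\|(U_a-u_a)f\|_0\le C\sigma\|f\|_2 .$$
Second, by the last bound in (3.5), $U_a$ is within $C\sqrt\sigma$ of a self-adjoint operator of norm at most one.

Let $|\zeta|\le p$ and $U=\sum_a\zeta_aU_a$. Then $\|U\|\le Cp$, and $U$ is within $Cp\sqrt\sigma\le1$ of a self-adjoint operator. So $\|e^{\mathrm itU}\|\le e$ for $|t|\le1$. For $w=B1\in\mathcal W$, Duhamel's formula gives
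$$\|e^{\mathrm iU}B^\tau1-e^{\mathrm i\zeta\cdot\mathbf u}w\|_0\le C\tau+Cp\sigma\sup_{0\le t\le1}\|e^{\mathrm it\zeta\cdot\mathbf u}w\|_2\le Cp^3\sigma\le Cp^{-2s-1}.$$

Truncate the power series of $e^{\mathrm iU}$ after $C'p$ terms. If $C'$ is large, this adds an error of at most $Ce^{-p}$. The truncated series, multiplied by $B^\tau$, is a linear combination of words of length at most $Cp$. Its coefficients do not depend on the drift. Their absolute sum is at most $(Cp\tau^{-r})^{Cp}\le e^{Cp\log p}$. Integrate against $\mu$, do the same for $\tilde b$, and subtract. ∎

**Lemma 3.8.** *Fix $\gamma\in(0,1/2)$. There are a finite set of words and statistics $\bar F(\mathbf w)$ such that*
$$\mathcal D_T(b)=\max_{\mathbf w}|\bar F(\mathbf w)-M_b(\mathbf w)|$$
*has the following properties for large $T$.*

1. *For $b\in\mathcal B$, $\ \mathbb P_b\big(\mathcal D_T(b)>T^{-\gamma/2}\big)\le\exp(-T^{1-3\gamma/2})$.*
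2. *If $b\in\mathcal K$, $\tilde b\in\mathcal B$ and both $\mathcal D_T(b)$ and $\mathcal D_T(\tilde b)$ are at most $2T^{-\gamma/2}$, then $\rho(b,\tilde b)\le Cr_T$.*

*Proof.* Take $p=\lfloor A^{-1}\log T/\log\log T\rfloor$. We choose $A$ so large that each factor $e^{Cp\log p}$ in this proof, and the one in Lemma 3.7, is at most $T^{\gamma/8}$. We use all words of length at most $\ell$. There are at most $e^{Cp\log p}$ of them.

Divide time into blocks of length $h\in[1,2]$. Take $h=1$ under (P), and a multiple of $\delta_T$ under (H). Consider a word
$$\mathbf w=Q_{\tau_1}e^{\mathrm ij_1y}\cdots Q_{\tau_l}e^{\mathrm ij_ly},\qquad \tau_i\in\{\sigma,\tau\},\quad j_i\in\{-1,0,1\}.$$
Note that $\frac32\sum_i\tau_i\le1$ for large $p$. In each block we form a statistic $F$ as follows.

Under (C) and (H), take the $l$ observations whose successive gaps, counted from the start of the block, are $\tau_1,\dots,\tau_l$. With $V_i$ denoting these observations, put
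$$F=\prod_{i=1}^l\frac{\exp(\mathrm ij_iV^{(1)}_i)}{\mathbb E\exp(\mathrm ij_i\eta^{(1)})}, \tag{3.7}$$
where $\eta=0$ under (C).

Under (P), put $F=0$ unless the block contains exactly $l$ sampling times and their gaps lie in the intervals $[\tau_i/2,3\tau_i/2]$. On that event, let $F$ be (3.7) multiplied by $e\prod_i\tau_i^{-1}$. On the event of exactly $l$ points, the gaps have constant density $e^{-1}$ on the unit simplex.

In all three designs, $|F|\le e^{Cp\log p}$. The conditional mean of $F$, given the past, is $f=\mathbf w1$ evaluated at the state at the start of the block.

Let $\bar F(\mathbf w)$ be the average over blocks. By uniform ergodicity, the equation $\phi-P_h\phi=f-\int f\mu$ has a solution with $\|\phi\|_\infty\le C$. Hence the sum over blocks of $F-M_b(\mathbf w)$ is a martingale with increments bounded by $CT^{\gamma/8}$, plus a bounded term. Azuma's inequality gives
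$$\mathbb P_b\big(|\bar F(\mathbf w)-M_b(\mathbf w)|>T^{-\gamma/2}\big)\le4\exp(-T^{1-5\gamma/4}/C).$$
A union bound proves the first property.

In the situation of the second property, Lemma 3.7 gives
$$\kappa_p(b,\tilde b)\le Cp^{-2s-1}+4T^{-3\gamma/8}\le p^{-2s}.$$
Lemma 3.6 then applies, and $p^{-s}\le Cr_T$. ∎

*Proof of the upper bound in Theorem 3.3.* Take $\gamma=1/4$ and fix an $L^2$-dense sequence in $\mathcal B$. Let $\hat b$ be its first member with $\mathcal D_T(\hat b)\le2T^{-\gamma/2}$, and let $\hat b=0$ if there is none. The moments are continuous on $\mathcal B$. So such a member exists when the true drift satisfies $\mathcal D_T(b)\le T^{-\gamma/2}$. Lemma 3.8 gives
$$\mathbb E_b\,\rho(\hat b,b)\le Cr_T+2R\exp(-T^{5/8}). \qquad∎$$

## 4. A fixed sampling step

The estimator of Section 3 uses observations that are close together in time. In the gradient model these can be dispensed with, at the price of a smaller exponent.

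**Theorem 4.1.** *Consider the gradient model with $t_i=i\delta$ for a fixed $\delta>0$. Suppose that Assumption 3.2 holds and that the errors are as in Assumption 3.1. There is $\beta=\beta(d)>0$ such that Lemma 3.8 holds with $(\log T)^{-\beta}$ in place of $r_T$. Consequently the minimax risk over $\mathcal K$ is at most $C(\log T)^{-\beta}$.*

*Proof.* Take $Q_t=P_t$ in Lemma 3.7 and fix $b,\tilde b\in\mathcal B$. The operator $-\mathcal L$ is self-adjoint on $L^2(\mu)$ and is unitarily equivalent to $-\frac12\Delta+\mathcal V$. Since $\mathcal V$ is uniformly bounded, it has at most $CE^{d/2}$ eigenvalues below $E\ge1$.

Put $E=\tau^{-2}$. Let $x_1,\dots,x_H$ be the distinct eigenvalues of $P_\delta$ and $\tilde P_\delta$ in $[e^{-\delta E},1]$, so that $H\le CE^{d/2}$. For $t\in\{\sigma,\tau\}$ and large $p$, we have $\theta=t/\delta\in(0,1)$. Let $G$ be the polynomial of degree less than $H$ that interpolates $x^{\theta-1}$ at the $x_i$.

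For $0<x\le\min_ix_i$, the interpolation error of the function $x\mapsto(x+v)^{-1}$, with $v>0$, is
$$\frac1{x+v}\prod_i\frac{x_i-x}{x_i+v}\in\Big[0,\frac1{x+v}\Big].$$
The function $x^{\theta-1}$ is a positive multiple of $\int_0^\infty v^{\theta-1}(x+v)^{-1}dv$. Hence $|x^\theta-xG(x)|\le x^\theta$ for such $x$. By the spectral theorem, in both models,
$$\|P_t-P_\delta G(P_\delta)\|\le e^{-tE}\le e^{-1/\tau}.$$

The divided differences of $x^{\theta-1}$ of order $j$ at the nodes are at most $e^{(j+1)\delta E}$. By Newton's formula, the coefficients of $G$ have absolute sum at most $\exp(CE^{1+d/2})$.

Call a product of the letters $P_\delta$ and $P_\delta e^{\pm\mathrm iy}$ a *lattice word*. Substitute the approximation above for each letter of a word $\mathbf w$ of length at most $\ell$. This gives
$$|M_b(\mathbf w)-M_{\tilde b}(\mathbf w)|\le C\ell e^{-1/\tau}+\exp\big(Cp^{1+K(d+2)}\big)\max_{\mathbf w'}|M_b(\mathbf w')-M_{\tilde b}(\mathbf w')| .$$
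The maximum is over lattice words of length at most $Cp^{1+Kd}$, and this set does not depend on $b$ or $\tilde b$. The first term, multiplied by $e^{Cp\log p}$, is $o(p^{-2s-1})$.

Now take $p=\lfloor A^{-1}(\log T)^{1/(1+K(d+2))}\rfloor$ with $A$ large. Repeat the proof of Lemma 3.8 with lattice words and the statistics (3.7). The blocks have length $O(\log T)$, which does not affect the first property. The second holds with the bound $Cp^{-s}$. By (3.6), $s/(1+K(d+2))$ is bounded below by a positive number depending only on $d$. ∎

**Remark 4.2.** If $\mathcal K$ contains a ball, Theorems 3.3 and 4.1 place the risk at a fixed step between two powers of $\log T$. We have not determined the exact power. For non-gradient drifts at a fixed step we prove only the lower bound.

## 5. Posterior contraction

Let $\Pi_T$ be a prior on the Lipschitz drifts in $\mathcal M$.

**Theorem 5.1.** *Suppose that Assumption 3.1 holds and that $s\ge s_0(d)$. Let the true drift $b_0\in\mathcal B$ be nondegenerate. Assume that, for some $\gamma\in(0,1/2)$ and with $\varepsilon_T=T^{-\gamma}$,*
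$$\Pi_T(\|b-b_0\|_\infty\le\varepsilon_T)\ge e^{-T\varepsilon_T^2},\qquad\Pi_T(\mathcal B^c)\le e^{-4T\varepsilon_T^2}$$
*for all large $T$. Then there is a constant $C$ such that*
$$\mathbb E_{b_0}\,\Pi_T\big(\rho(b,b_0)>Cr_T\mid\text{data}\big)\to0 .$$
*In the setting of Theorem 4.1, the same holds with $(\log T)^{-\beta}$ in place of $r_T$.*

*Proof.* Let $\Lambda_b$ be the likelihood ratio of the data under $b$ with respect to $b_0$. Jensen's inequality bounds $\mathbb E_{b_0}\Lambda_b^{-1}$ by the corresponding quantity for the complete path. So Girsanov's theorem gives
$$\mathbb E_{b_0}\Lambda_b^{-1}\le\exp(T\|b-b_0\|_\infty^2).$$
Restrict the prior to $\{\|b-b_0\|_\infty\le\varepsilon_T\}$ and apply Jensen's inequality again. This yields
$$\mathbb E_{b_0}\Big(\int\Lambda_b\,d\Pi_T\Big)^{-1}\le e^{2T\varepsilon_T^2}.$$
Thus $\int\Lambda_b\,d\Pi_T\ge e^{-3T\varepsilon_T^2}$ with probability tending to one.

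Apply Lemma 3.8 with $\mathcal K=\{b_0\}$. The event $\Omega=\{\mathcal D_T(b_0)\le T^{-\gamma/2}\}$ has $\mathbb P_{b_0}$-probability tending to one. If $b\in\mathcal B$ and $\rho(b,b_0)>Cr_T$, then $\Omega$ implies $\mathcal D_T(b)>T^{-\gamma/2}$. Therefore
$$\mathbb E_{b_0}\Big[1_\Omega\int_{\rho(b,b_0)>Cr_T}\Lambda_b\,d\Pi_T\Big]\le\exp(-T^{1-3\gamma/2})+e^{-4T\varepsilon_T^2}.$$
The right-hand side is $o(e^{-3T\varepsilon_T^2})$, which proves the claim. The argument is the same in the setting of Theorem 4.1. ∎

**Example 5.2.** Draw a degree $j\ge1$ with probability $2^{-j}$. Then draw $b$ uniformly from the trigonometric polynomials in $\mathcal B$ of degree at most $j$. Take $j$ of order $1/\varepsilon$ and compare volumes. This shows that every $b_0\in\mathcal B$ has prior mass at least $\exp(-C\varepsilon^{-d}\log(1/\varepsilon))$ within uniform distance $\varepsilon$. So Theorem 5.1 applies with any $\gamma<1/(d+2)$. Under Assumption 3.1 this prior attains the minimax rate at every nondegenerate $b_0\in\mathcal B$.

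## 6. Proofs of the lemmas

### 6.1. Proof of Lemma 2.1

The coefficients of a product of differential operators at a point depend on finitely many derivatives of the factors. So we may take the point to be $0$. By multilinearity, we may take each argument to be a monomial $z^\alpha\partial_l$ or $z^\alpha$. Give these the weights $|\alpha|-1$ and $|\alpha|$ respectively.

There are $k$ monomials of weight $-1$ and $k^2+1$ of weight $0$. All others have weight at least $1$. Since $\mathrm{Reg}$ is alternating, it vanishes unless each group consists of $d^2=k+(k^2+1)+k$ distinct monomials. Such a group has total weight at least $-k+0+k=0$.

Hence the result is a combination of terms $z^\alpha\partial^{\alpha'}$ in which $|\alpha|-|\alpha'|$ equals the total weight, which is nonnegative. At $z=0$ only terms with $\alpha=0$ remain, and they have $\alpha'=0$. The point was arbitrary, so $\mathrm{Reg}$ is always a multiplication operator.

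The value and gradient at $0$ can be nonzero only if the total weight is $0$ or $1$. A group containing a monomial of weight at least $3$ has total weight at least $2$. So only derivatives of the coefficients of order at most three matter.

The $d^2$ operators
$$\partial_l,\qquad z_j\partial_l,\qquad1-z\cdot\nabla,\qquad z_j(1-z\cdot\nabla)$$
preserve the $d$-dimensional space of affine functions. They act on it as the matrix units. By Formanek's theorem, $\mathrm{Reg}$ is nonzero when each group consists of these operators. It is a multiplication operator that preserves affine functions, so it is a nonzero constant.

Now multiply one argument by a cutoff function equal to one near $0$. The resulting function is nonzero near $0$ and has compact support. So its gradient is nonzero somewhere. A translation and a linear change of variables turn this gradient into any prescribed nonzero vector at any prescribed point. Zero arguments give the zero vector. ∎

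### 6.2. Proof of Lemma 2.3

For large $s$, the map $b\mapsto\mathbf u$ is continuous from $H^s$ to $C^1$. Embeddings of a compact manifold form an open set in $C^1$. It remains to prove density among smooth drifts.

We use the multijet transversality theorem (Golubitsky and Guillemin, 1973, Theorem II.4.13) in the following form. For a residual set of smooth maps on $\mathbb T^d$, the jets at pairs of distinct points avoid a given finite union of submanifolds of codimension greater than $2d$. Likewise, the jets at single points avoid one of codimension greater than $d$.

*General model.* At a point $x$, collect the $z$-derivatives of order at most three of the $d$ coefficients of $A_j$ in a vector of length $J$. For two distinct points and $j\le N$ this gives a $2J\times N$ matrix.

The matrix depends submersively on the jets of $b$ at the two points. To see this, consider the variables
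$$\partial_z^\alpha\partial_y^jb_l\quad(l\ge2),\qquad\partial_z^\alpha\partial_y^{j+1}b_1,\qquad|\alpha|\le3,\quad 1\le j\le N .$$
Order them by $j$, and for each $j$ put those involving $b_1$ last. By (2.1), the dependence on these variables is triangular, with diagonal entries $1$ and $-\frac12$.

The matrices of rank less than $2J$ form a finite union of submanifolds of codimension at least $N-2J+1=2d+1$. So for a dense set of drifts the rank is $2J$ at all pairs of distinct points.

For such a drift, linear combinations of $A_1,\dots,A_N$ have arbitrary third-order jets in $z$ at any two points. By Lemma 2.1 and multilinearity, the $z$-gradients of the $u_a$ span $\mathbb R^k$ everywhere. Also, given two points, some linear combination of the $u_a$ is nonzero at the first and zero at the second. Since $\mathbf u$ includes $\cos y$ and $\sin y$, it is an injective immersion.

*Gradient model.* Write $b=-\nabla U$. Then $A_j=\frac12\partial_y^{j+2}U$ plus terms with fewer differentiations in $y$. So the $A_j$ and their $z$-gradients depend submersively on the jet of $U$.

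For two distinct points, having the same $y$ and the same values of $A_1,\dots,A_{2d}$ is a condition of codimension $2d+1$. At one point, the $k\times2d$ matrix of $z$-gradients has rank less than $k$ on a set of codimension at least $d+2$. A residual set of potentials avoids both conditions. ∎

### 6.3. Proof of Lemma 3.6

The sets $\mathcal B$ and $\mathcal K$ are compact in $H^{s-1}$.

**Step 1: the distance tends to zero.** We show that $\kappa_p(b,\tilde b)\le p^{-2s}$ forces $\rho(b,\tilde b)\to0$ uniformly as $p\to\infty$. By compactness, it suffices to prove that $\rho(b,\tilde b)=0$ when $b\in\mathcal K$, $\tilde b\in\mathcal B$ and $\nu_w=\tilde\nu_w$ for all $w\in\mathcal W$.

Comparing the supports of $\nu_1$ and $\tilde\nu_1$ shows that $\mathbf u$ and $\tilde{\mathbf u}$ have the same image. So $\Phi=\mathbf u^{-1}\circ\tilde{\mathbf u}$ is a $C^2$ map, and
$$\int(f\circ\Phi)\,\tilde w\tilde\mu=\int fw\mu\qquad\text{for all continuous }f\text{ and all }w\in\mathcal W. \tag{6.1}$$
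Use (6.1) with $w=1$, $\Gamma_{aa'}$ and $\Gamma_{aa'}^2$. It gives
$$\int(\tilde\Gamma_{aa'}-\Gamma_{aa'}\circ\Phi)^2\tilde\mu=0 .$$
Since the vectors $\nabla u_a$ span $\mathbb R^d$, the Jacobian of $\Phi$ is orthogonal everywhere. Thus $\Phi$ is affine. Its linear part is an orthogonal integer matrix, and it preserves $y$. Hence $\Phi\in\mathcal G$.

As $\Phi$ is a bijection, (6.1) now gives $\tilde{\mathcal L}(u_a\circ\Phi)=(\mathcal Lu_a)\circ\Phi$ for every $a$. Therefore $\tilde b=b^\Phi$.

**Step 2: a reduction.** Write $\rho=\rho(b,\tilde b)$. We shall find a constant $C_1$ with the following property. For every $M$ and all $q\ge q_0(M)$,
$$\kappa_q\le q^{-2s}\ \text{ and }\ \rho\le Mq^{-s}\quad\Longrightarrow\quad\rho\le C_1q^{-s}. \tag{6.2}$$

This implies the lemma. Indeed, take $M=2^sC_1$, and suppose that $\kappa_p\le p^{-2s}$ and $\rho>Mp^{-s}$. Put $q=\lfloor(M/\rho)^{1/s}\rfloor$, so that $q\le p$. By Step 1, $q\ge q_0(M)$ when $p$ is large. Both hypotheses of (6.2) hold. But $\rho>M(2q)^{-s}=C_1q^{-s}$, which is a contradiction.

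Assume from now on the hypotheses of (6.2). Constants $C$ may depend on $M$. Replace $\tilde b$ by a transform $\tilde b^g$ so that $\dot b=\tilde b-b$ satisfies $\|\dot b\|_0=\rho$. We write $\dot w=\tilde w-w$ in the same way.

Minimality under translations gives $\langle\dot b,\partial_l\tilde b\rangle=0$ for $l\ge2$. Since $\langle\dot b,\partial_l\dot b\rangle=0$, we get
$$\langle\dot b,\partial_lb\rangle=0,\qquad l\ge2. \tag{6.3}$$
Interpolation between $L^2$ and $H^s$ gives $\|\dot b\|_j\le Cq^{-s+j}$ for $0\le j\le s$. Hence, with $\lambda=q^{-s+c}$,
$$\|\dot b\|_{C^1}+\|\tilde\mu-\mu\|_\infty+\max_{w\in\mathcal W}\|\dot w\|_{C^3}\le C\lambda. \tag{6.4}$$

Call a function $h$ on $\mathbb T^d$ *negligible*, and write $h\approx0$, if
$$|\hat h(\xi)|\le Cq^{-2s+c}\qquad\text{for }|\xi|\le\epsilon q .$$
Here $\epsilon>0$ does not depend on $M$ or $q$. We write $h_1\approx h_2$ if $h_1-h_2\approx0$, and we use three rules.

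(a) A function of uniform norm $O(\lambda^2)$ is negligible.

(b) Derivatives of negligible functions are negligible.

(c) If $h\approx0$, $\|h\|_\infty\le C\lambda$ and $f$ is bounded in $C^{s-c}$, then $fh\approx0$.

The first two rules are immediate. For the third, let $|\xi|\le\epsilon q/2$ and split
$$\widehat{fh}(\xi)=\sum_{\xi'}\hat f(\xi')\hat h(\xi-\xi')$$
at $|\xi'|=\epsilon q/2$. In the first part we use $h\approx0$. In the second we use $|\hat f(\xi')|\le C|\xi'|^{-s+c}$ and $|\hat h|\le C\lambda$.

The rules are applied a number of times that depends only on $d$. The uniform bound needed in (c) always follows from (6.4) and from (6.5) below.

**Step 3: the data control low frequencies.** Let $\Psi$ map a point near $\mathbf u(\mathbb T^d)$ to the preimage under $\mathbf u$ of its nearest point on that manifold. Let $\chi$ be a cutoff function supported in the domain of $\Psi$, with $0\le\chi\le1$ and $\chi=1$ near the manifold. By compactness of $\mathcal K$, the neighbourhoods can be taken of fixed width, with $\chi$ and $\Psi$ uniformly bounded in $C^{s-c}$.

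For large $q$, the map $\Phi=\Psi\circ\tilde{\mathbf u}$ is a diffeomorphism of the form
$$\Phi=\mathrm{id}+v,\qquad\|v\|_{C^2}\le C\lambda. \tag{6.5}$$

Put $\epsilon=1/(2\sup\|D\Psi\|)$, the supremum being taken also over $\mathcal K$. For $\xi\in\mathbb Z^d$ with $|\xi|\le\epsilon q$, consider the function $\phi=\chi e^{-\mathrm i\xi\cdot\Psi}$ on $\mathbb T^n$. If $|\zeta|>q$, the phase in the integral defining $\hat\phi(\zeta)$ has gradient of length at least $|\zeta|/2$. Repeated integration by parts gives $|\hat\phi(\zeta)|\le C|\zeta|^{-s+c}$. So the truncation $\phi_q$ of its Fourier series to $|\zeta|\le q$ satisfies
$$\|\phi-\phi_q\|_{C^1}\le Cq^{-s+c}.$$

By (6.4), $|\int f\,d(\tilde\nu_w-\nu_w)|\le C\lambda\|f\|_{C^1}$ for every $f\in C^1(\mathbb T^n)$. Therefore
$$\Big|\int\phi\,d(\tilde\nu_w-\nu_w)\Big|\le Cq^n\kappa_q+C\lambda\|\phi-\phi_q\|_{C^1}\le Cq^{-2s+c}.$$
The integral on the left is the $\xi$-th Fourier coefficient of
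$$m_w=\Phi_*(\tilde w\tilde\mu)-w\mu ,$$
where $\Phi_*$ denotes the density of the image measure. Thus $m_w\approx0$. Also $\|m_w\|_\infty\le C\lambda$.

By Taylor's formula,
$$m_w-wm_1=(\tilde w\circ\Phi^{-1}-w)\,\Phi_*\tilde\mu=(\dot w-v\cdot\nabla w)\mu+O(\lambda^2).$$
Rules (a) and (c) give
$$\dot w\approx v\cdot\nabla w\qquad\text{for all }w\in\mathcal W. \tag{6.6}$$

**Step 4: the displacement is essentially a translation.** By (6.6) for the $u_a$, and the three rules,
$$\dot\Gamma_{aa'}\approx\nabla(v\cdot\nabla u_a)\cdot\nabla u_{a'}+\nabla u_a\cdot\nabla(v\cdot\nabla u_{a'})=v\cdot\nabla\Gamma_{aa'}+\sum_{i,j}\Sigma_{ij}\,\partial_iu_a\,\partial_ju_{a'},$$
where $\Sigma_{ij}=\partial_iv_j+\partial_jv_i$. By (6.6) for $\Gamma_{aa'}$, the last sum is negligible.

The Jacobian of $\mathbf u$ has a left inverse that is bounded in $C^{s-c}$. So $\Sigma_{ij}\approx0$ for all $i,j$. The identity
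$$\Delta v_j=\sum_i\partial_i\Sigma_{ij}-\tfrac12\partial_j\operatorname{tr}\Sigma$$
then shows that $v$ minus its mean is negligible.

The functions $\cos y$ and $\sin y$ do not depend on the drift. So (6.6) gives $v_1\sin y\approx0$ and $v_1\cos y\approx0$, and hence $v_1\approx0$.

We conclude that $v\approx\bar v$ for a constant vector $\bar v$ with $\bar v_1=0$ and $|\bar v|\le C\lambda$. Thus (6.6) holds with $\bar v$ in place of $v$.

**Step 5: the drift.** Take $w=\mathcal Lu_a$. On the one hand,
$$\dot w=\dot b\cdot\nabla u_a+\mathcal L\dot u_a+O(\lambda^2)\approx\dot b\cdot\nabla u_a+\mathcal L(\bar v\cdot\nabla u_a).$$
On the other hand,
$$\dot w\approx\bar v\cdot\nabla\mathcal Lu_a=\big((\bar v\cdot\nabla)b\big)\cdot\nabla u_a+\mathcal L(\bar v\cdot\nabla u_a).$$
Using the left inverse of the Jacobian again, we find that
$$h=\dot b-(\bar v\cdot\nabla)b\approx0 .$$

By (6.3), $\rho^2=\langle\dot b,h\rangle$, so $\rho\le\|h\|_0$. Split $h$ at frequency $\epsilon q$, with the final value of $\epsilon$. The low frequencies are negligible. The high frequencies are controlled by $\|\dot b\|_s\le2R$ and $\|b\|_s\le R$. This gives
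$$\rho\le Cq^{d/2}q^{-2s+c}+2R(\epsilon q)^{-s}+C\lambda q^{-s+1}.$$
If $s_0(d)$ is large enough, the first and last terms are $o(q^{-s})$. So (6.2) holds with $C_1=2R\epsilon^{-s}+1$, which does not depend on $M$. ∎
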